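# Computational Limits of Predictable Feature Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictable Feature Analysis (PFA) looks for $r$ linear features of a signal that are well predicted by their own last $p$ values. Its relaxation is meant to succeed when the optimal prediction error is low. We ask how low that error must be for any polynomial-time method to succeed in the worst case, when $p$ is part of the input and the autocovariances vanish beyond a lag polynomial in $p$.

Suppose that the optimal error is at most $\exp(-p^\beta)$, where $0<\beta<1$. For a single feature there is a sharp threshold at $\beta=1/2$, unless P = NP. Above it, a fixed bank of filters yields a feature with error at most $\exp(-p^{2\beta-1-o(1)})$, and improving the exponent $2\beta-1$ is NP-hard. Below it, it is NP-hard to distinguish such a signal from one in which no feature has more than a vanishing fraction of its variance explained by its entire past. For systems of any fixed number $r\ge2$ of features, the latter hardness holds for every $\beta<1$. The reductions are deterministic. The hard signals can be taken Gaussian, so nonlinear prediction models do not help.

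## 1 Introduction

Richthofer and Wiskott [1] introduced PFA to find the parts of a high-dimensional signal that a small autoregressive model can forecast. Knowing no tractable method for this problem, they solve a relaxation in which the forecast may use the whole input. Their relaxation gap theorem treats the case of zero optimal error. They pass to low errors by continuity and leave open how steep this dependence is.

Behind this question lies a more general one. A better relaxation, a longer memory or a richer prediction model might all give stronger guarantees. What is the best guarantee that an efficient method can have?

Let $\mathrm{opt}_p$ be the least error per unit-variance feature with memory $p$, and let $\mathrm{opt}_\infty$ be the least error with unlimited memory. White noise has error $1$. For signals whose correlations vanish beyond a lag polynomial in $p$, and under the promise $\mathrm{opt}_p\le\exp(-p^\beta)$, we prove the following.

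| Case | Error reached in polynomial time | NP-hard to distinguish the promise from |
|---|---|---|
| $r=1$, $\beta<1/2$ | | $\mathrm{opt}_\infty\ge1-p^{-\gamma}$, for some $\gamma>0$ |
| $r=1$, $1/2<\beta<1$ | $\exp(-p^{2\beta-1-o(1)})$ | $\mathrm{opt}_\infty\ge\exp(-p^{\gamma})$, for every $\gamma>2\beta-1$ |
| fixed $r\ge2$, $\beta<1$ | | $\mathrm{opt}_\infty\ge1-p^{-\gamma}$, for some $\gamma>0$ |

In particular, unless P = NP, there is no $\varepsilon>0$ for which a polynomial-time method turns an optimal error of at most $\varepsilon$ into an achieved error of at most $0.99$ for all $p$. This stays true if the method may use a predictor of any polynomial order. The algorithm in the second row needs no extra memory. All these statements concern the worst case with growing $p$.

The relaxation in [1] goes back to the canonical analysis of Box and Tiao [2]. The difficulty of the unrelaxed problem is noted again in [3, 4], and related nonconvex objectives are treated by local methods in [5, 6]. We know of no published hardness result or quantitative worst-case guarantee for the PFA objective. Our algorithm runs Slow Feature Analysis [7] many times, each time with another filter in place of the time derivative.

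Rosenblatt [8] showed that a gap in the spectrum makes prediction errors decay exponentially; see [9] for extensions. Lemma 1 is the classical Chebyshev construction for this situation, and Lemma 2 is a converse at finite order. Borichev, Kononova and Sodin [10] estimate prediction errors for spectra with deep zeros and for singular spectra, and Lemma 7 is in the spirit of their constructions.

Bhattiprolu, Guruswami, Lee and Ren [11] separate rank one from higher rank by small-ball estimates. They obtain constant-factor hardness, under randomized reductions, for the sparsest vector in a real subspace. Guruswami, Ren and Tang [12] obtain large rank gaps over finite fields from moment matrices. Lemma 4 is a robust real counterpart of their construction, proved with the maximal-volume principle [13]. Lemma 5 uses the Wronskian argument of Guruswami and Kopparty [14].

## 2 The extraction problem

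### 2.1 Recall PFA

A *signal* is a mean-free stationary process $\mathbf x(t)\in\mathbb R^n$ with autocovariances $\mathbf C_k=\mathbb E\,\mathbf x(t)\mathbf x(t-k)^T$ and $\mathbf C_0\succ0$. It has *range* $T$ if $\mathbf C_k=0$ for $|k|>T$. Its spectral density is $\mathbf S(\theta)=\sum_k\mathbf C_ke^{-ik\theta}$.

We write $\langle\cdot\rangle$ for the mean over $\theta\in[-\pi,\pi]$, with polynomials evaluated at $z=e^{i\theta}$. Distances between angles are taken on the circle. A real vector polynomial $\mathbf q(z)=\sum_j\mathbf q_jz^j$ satisfies
$$\mathbb E\Big(\sum_j\mathbf q_j^T\mathbf x(t-j)\Big)^2=\langle\mathbf q^*\mathbf S\mathbf q\rangle .$$

Let $U\subseteq\mathbb R^n$ be an $r$-dimensional space of extraction vectors and let $\mathbf a\in U$. Predicting $\mathbf a^T\mathbf x(t)$ linearly from the last $p$ values of all extracted features leaves the error
$$E_p(\mathbf a)=\min\{\langle\mathbf q^*\mathbf S\mathbf q\rangle:\ \mathbf q_j\in U,\ \deg\mathbf q\le p,\ \mathbf q(0)=\mathbf a\}.$$
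This is a positive semidefinite quadratic form on $U$. For any basis of $U$ with $\mathbf a_i^T\mathbf C_0\mathbf a_j=\delta_{ij}$, put
$$\operatorname{err}_p(U)=\frac1r\sum_{i=1}^rE_p(\mathbf a_i),\qquad \operatorname{err}_\infty(U)=\inf_p\operatorname{err}_p(U).$$
Thus $\operatorname{err}_p$ is the objective of [1] after sphering, divided by $r$. We denote the infima over $U$ by $\mathrm{opt}_p$ and $\mathrm{opt}_\infty$. For a Gaussian signal conditional expectations are linear, so $\operatorname{err}_\infty(U)$ is a lower bound for every prediction model based on the past of the features.

An *instance* consists of rational matrices $\mathbf C_0,\dots,\mathbf C_T$ and an order $p$ with $2\le p\le T$. Finite training signals are discussed in Appendix A.2.

### 2.2 Extracting a single feature

**Theorem 1.** *Let $r=1$ and $\kappa=1+\ln(T/p)$. There are an absolute constant $c>0$ and a polynomial-time algorithm with the following property. If a signal of range $T$ has $\mathrm{opt}_p\le e^{-\lambda}$, where $\lambda\ge0$, the algorithm returns a feature with*
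$$\operatorname{err}_p\le64\exp\Big(-\frac{c\,\lambda^2}{\kappa^2p}\Big).$$

The first lemma supplies filters that exploit a spectral gap. The second shows that a very low error forces such a gap.

**Lemma 1.** *For an integer $m\ge1$, $0<\sigma<1$ and an angle $\vartheta$, there is a real polynomial $Q=Q_{m,\sigma,\vartheta}$ of degree at most $2m$ with $Q(0)=1$ such that*

- *$|Q|^2\le16e^{4m\sigma}$ on the unit circle;*
- *$|Q|^2\le16e^{-2m\sigma^2}$ at distance at least $\pi\sigma$ from $\pm\vartheta$.*

*For rational $\sigma$ and $\cos\vartheta$, its coefficients are rational and computable in time polynomial in $m$ and their bit length.*

*Proof.* Let $R(z)=t_+^m+t_-^m$, where $t_\pm$ are the roots of $t^2-(1+z)t+(1-\sigma^2)z$. The recursion for power sums shows that $R$ is a polynomial of degree $m$ with $R(0)=1$. At $z=e^{i\theta}$,
$$t_\pm=e^{i\theta/2}\Big(\cos\tfrac\theta2\pm\sqrt{\sigma^2-\sin^2\tfrac\theta2}\Big).$$
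Hence $|t_\pm|\le1+\sigma$ always, and $|t_\pm|^2=1-\sigma^2$ for $\pi\sigma\le|\theta|\le\pi$. Take $Q(z)=R(e^{i\vartheta}z)R(e^{-i\vartheta}z)$. Its coefficients are integer polynomials in $\sigma^2$ and $\cos\vartheta$, given by the same recursion and the one for $\cos k\vartheta$. ∎

**Lemma 2.** *Let $f\ge0$ be a trigonometric polynomial of degree at most $T$. Suppose that $\langle|Q|^2f\rangle\le\varepsilon$ for a polynomial $Q$ with $Q(0)=1$ and $\deg Q\le p\le T$. Then there is an angle $\theta_0$ such that, for all $\theta$,*
$$f(\theta)\le3T\varepsilon\,\exp(10\kappa p|\theta-\theta_0|).$$

*Proof.* Reflect the zeros of $Q$ out of the open unit disc, keeping $|Q|$ unchanged on the circle. Then divide $Q$ by its maximum modulus there, which is at least $1$. Now $\max|Q|=|Q(e^{i\theta_0})|=1$ for some $\theta_0$, and still $\langle|Q|^2f\rangle\le\varepsilon$. We may assume $f\not\equiv0$. By the Fejér–Riesz theorem, $f=|h|^2$ for a polynomial $h$ of degree at most $T$ without zeros in the open disc.

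If $F$ has degree at most $m$ and no zeros in the open disc, then
$$y\mapsto e^{my}|F(e^{-y+i\theta})|^2\quad\text{is a power series with nonnegative coefficients.}\tag{1}$$
Indeed, it is a positive multiple of a product of $m$ factors $e^y-2\operatorname{Re}\zeta+|\zeta|^2e^{-y}$ with $|\zeta|\le1$, and each factor has this property.

The function $\psi(\theta,y)=-\ln|Q(e^{-y+i\theta})|^2$ is nonnegative and harmonic for $y>0$. By (1), $g(\theta,y)=py-\psi(\theta,y)$ is nondecreasing in $y$ and convex in $\ln y$.

Fix $\theta\ne\theta_0$ and put $w=2|\theta-\theta_0|$. Since $g(\theta_0,0)=0$, we have $\psi(\theta_0,w)\le pw$. Harnack's inequality in the disc of radius $w$ around $(\theta_0,w)$ gives $\psi(\theta,w)\le3pw$. So $g(\theta,w)\ge-2pw$, while $g(\theta,ew)\le3pw$ because $\psi\ge0$.

Take $y=pw/T$, so that $\ln(w/y)=\kappa-1$. Convexity gives
$$g(\theta,y)\ge\kappa\,g(\theta,w)-(\kappa-1)\,g(\theta,ew)\ge-(5\kappa-3)pw,$$
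and hence $\psi(\theta,y)\le(5\kappa-2)pw$. Put $z=e^{-y+i\theta}$. Applying (1) to $h$, and Cauchy–Schwarz to the coefficients of $hQ$, we get
$$f(\theta)\le e^{Ty}|h(z)|^2=e^{pw+\psi(\theta,y)}|h(z)Q(z)|^2\le e^{5\kappa pw}(T+p+1)\varepsilon .$$
The case $\theta=\theta_0$ follows by continuity. ∎

*Proof of Theorem 1.* Let $m=\lfloor p/2\rfloor$. The filter bank consists of all $Q_{m,\sigma,\vartheta}$ where $\sigma\in[1/p,1/2]$ is a power of two and $\vartheta\in[0,\pi]$ has $p^2\cos\vartheta\in\mathbb Z$. Every point of $[0,\pi]$ is within $1/p$ of such a $\vartheta$.

For each filter, minimize
$$\mathbf a^T\langle|Q|^2\mathbf S\rangle\mathbf a\,\big/\,\mathbf a^T\mathbf C_0\mathbf a\tag{2}$$
to within a factor $2$. Both matrices are rational and positive definite, so bisection with symmetric Gaussian elimination does this in polynomial time. Return the vector with the smallest quotient. Its prediction error is at most that quotient.

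Set $c=1/320000$. The claim is trivial unless $\lambda\ge400\kappa\sqrt p$, and in that case $\lambda\ge4\ln(3T)$. Let $f=\mathbf a^T\mathbf S\mathbf a$ belong to an optimal feature, with $\langle f\rangle=1$. Put $\rho=\lambda/(40\kappa p)$. Since $f$ is even, Lemma 2 gives $\theta_0\in[0,\pi]$ such that $f\le e^{-\lambda/2}$ within distance $\rho$ of $\pm\theta_0$. In particular $\rho<\pi$.

The bank contains a filter with $\rho/10<\sigma\le\rho/5$ and $|\vartheta-\theta_0|\le\sigma$. For it, $f\le e^{-\lambda/2}$ within distance $\pi\sigma$ of $\pm\vartheta$, and $2m\sigma^2\le4m\sigma\le\lambda/4$. By Lemma 1, the quotient (2) at the optimal feature is at most
$$16e^{-2m\sigma^2}+16e^{4m\sigma-\lambda/2}\le32e^{-p\sigma^2/2}\le32\exp\big(-c\lambda^2/(\kappa^2p)\big).\qquad∎$$

## 3 Building blocks for hard signals

### 3.1 Notched signals

Our hard signals are almost white outside narrow frequency bands. Inside band $j$, the power of a feature measures how badly it violates a system of linear equations $\mathbf M_j$.

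**Definition 1 (Notched signal).** Let $p$ be large, $1/p\le w\le1/(4N)$ and $e^{-p}\le\eta\le1/3$. Let $\mathbf M_1(z),\dots,\mathbf M_N(z)$ be real matrix polynomials with $n$ columns, degree at most $p$, and operator norm at most $1$ on the circle.

Put $\theta_j=\pi(j-\frac12)/N$. Let $K(\theta)$ be $\cos^{2p^4}(\theta/2)$, normalized to mean $1$. Let $\chi_j$ be the convolution of $K$ with the indicator of the angles within $2w$ of $\pm\theta_j$. These sets are disjoint, so $\chi_0:=1-\sum_{j=1}^N\chi_j\ge0$. Set
$$\mathbf S_0=\chi_0\mathbf I+\sum_{j=1}^N\chi_j\mathbf M_j^*\mathbf M_j .$$
A *notched signal* is a signal whose spectral density satisfies $\mathbf S_0+\eta\mathbf I\preceq\mathbf S\preceq\mathbf S_0+3\eta\mathbf I$.

The Fourier coefficients of $\chi_j$ are explicit in terms of binomial coefficients and sines. Rounding those of $\mathbf S_0+2\eta\mathbf I$ to polynomially many bits therefore produces, in polynomial time, a rational notched signal of range $2p^4$. Note that $\langle\chi_j\rangle=4w/\pi$ for $j\ge1$.

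**Lemma 3.** *A notched signal has the following properties.*

1. *$\mathbf C_0\succeq\frac12\mathbf I$ and $\mathbf S\preceq(1+3\eta)\mathbf I\preceq2\mathbf I$.*
2. *If $\mathbf M_j(z)\mathbf q(z)\equiv0$, then $\mathbf q^*\mathbf S\mathbf q\le4\eta\|\mathbf q\|^2$ within distance $w$ of $\pm\theta_j$.*
3. *Let $\mu_j(\theta)$ be the minimum of $\|\mathbf M_j(e^{i\theta})\mathbf v\|$ over unit vectors $\mathbf v$ in the complex span of $U$. Then*
$$-\ln\operatorname{err}_\infty(U)\le3\eta+\sum_{j=1}^N\Big\langle\chi_j\ln\frac1{\max(\mu_j^2,\eta)}\Big\rangle .\tag{3}$$

*Proof.* Part 1 follows from $\chi_0\mathbf I\preceq\mathbf S_0\preceq\mathbf I$ and $\langle\chi_0\rangle\ge1/2$.

Within distance $w$ of $\pm\theta_j$ we have, for large $p$,
$$1-\chi_j\le K(w)\le(2p^4+1)e^{-p^4w^2/4}\le\eta .$$
This gives part 2.

For part 3 put $\varphi=\chi_0+\sum_j\chi_j\max(\mu_j^2,\eta)$. If $\mathbf q$ has coefficients in $U$ and $\mathbf q(0)=\mathbf a\neq 0$, then
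$$\langle\mathbf q^*\mathbf S\mathbf q\rangle\ge\langle\varphi\|\mathbf q\|^2\rangle\ge\exp\langle\ln\varphi+\ln\|\mathbf q\|^2\rangle\ge\|\mathbf a\|^2\exp\langle\ln\varphi\rangle .$$
The last step is Jensen's formula for the polynomial $\mathbf a^T\mathbf q/\|\mathbf a\|$. A feature of unit variance has $\|\mathbf a\|^2\ge e^{-3\eta}$ by part 1. Finally, concavity gives $\ln\varphi\ge\sum_j\chi_j\ln\max(\mu_j^2,\eta)$. ∎

### 3.2 Encoding a formula

Consider a 3-SAT formula with distinct clauses in variables $y_1,\dots,y_L\in\{\pm1\}$. By adding unused variables we may assume that $L$ exceeds any given constant. Each clause gives a product $g$ of at most three factors $1\pm y_i$, which vanishes at an assignment exactly when the clause is satisfied. Write $y^J=\prod_{i\in J}y_i$.

**Definition 2 (Moment vectors).** Fix $d\ge1$. A *moment vector* $\mathbf a$ has a real entry $a_J$ for each $J\subseteq\{1,\dots,L\}$ with $|J|\le d+2$. For a polynomial $F$ of degree at most $d+2$, obtain $\mathbf a[F]$ by reducing with $y_i^2=1$ and replacing $y^J$ by $a_J$. Define

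- the vector $\mathbf G\mathbf a$ with entries $\mathbf a[g\,y^J]$, for all clauses $g$ and $|J|\le d-1$;
- the matrix $\mathbf X_{\mathbf a}$ with entries $\mathbf a[y_iy^J]$, with rows $|J|\le d+1$ and columns $i=1,\dots,L$;
- the vector $\mathbf a^-$ with entries $a_J$, for $|J|\le d+1$.

A satisfying assignment $\mathbf v$ gives a moment vector $a_J=v^J$ with
$$\mathbf G\mathbf a=0,\qquad\mathbf X_{\mathbf a}\mathbf u=(\mathbf v^T\mathbf u)\,\mathbf a^-\quad\text{for all }\mathbf u.\tag{4}$$
So $\mathbf X_{\mathbf a}$ has rank one. For an unsatisfiable formula the rank is robustly large.

**Lemma 4.** *For every $d$ there is $\tau>0$ such that the following holds. If the formula is unsatisfiable, $\|\mathbf a\|_\infty=1$ and $\|\mathbf G\mathbf a\|_\infty\le\tau$, then $\mathbf X_{\mathbf a}$ has a $d\times d$ minor of modulus at least $\tau^d$.*

*Proof.* Implied constants depend only on $d$. Among the $k\times k$ submatrices with $0\le k\le d$, choose one maximizing $\tau^{-k}|\det|$, where the empty determinant is $1$. If $k=d$, we are done. Suppose that $k<d$, and let $\mathcal B$ be the chosen set of columns.

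On the chosen rows, write column $i$ as a combination of the columns $b\in\mathcal B$, with coefficients $c_{ib}$. Cramer's rule and maximality give $|c_{ib}|\le1$. In any other row, the residual is zero or, up to sign, a $(k+1)$-minor divided by the chosen minor. Its modulus is thus at most $\tau$. With $\ell_i=\sum_{b\in\mathcal B}c_{ib}y_b$ this says
$$|\mathbf a[(y_i-\ell_i)y^J]|\le\tau\qquad(|J|\le d+1),$$
and $\ell_b=y_b$ for $b\in\mathcal B$.

For $\mathbf v\in\{\pm1\}^{\mathcal B}$ put $1_{\mathbf v}=\prod_{b\in\mathcal B}(1+v_by_b)/2$ and $\nu_{\mathbf v}=\mathbf a[1_{\mathbf v}]$. Let $F$ have degree at most $d+2$ and coefficients of total modulus $O(1)$. Replacing the factors $y_i$ of each monomial by $\ell_i$, one at a time, gives
$$\mathbf a[F]=\mathbf a[F(\ell)]+O(\tau)=\sum_{\mathbf v}\nu_{\mathbf v}F(\ell(\mathbf v))+O(\tau).\tag{5}$$

First take $F=y^J$ with $|a_J|=1$. Since $|\ell_i(\mathbf v)|\le d$, for small $\tau$ some $\mathbf v$ has $|\nu_{\mathbf v}|=\Omega(1)$. Next take $F=1_{\mathbf v}\cdot(y_i^2-1)$ and $F=1_{\mathbf v}\cdot g$. In both cases the left side of (5) is $O(\tau)$, and only the term $\mathbf v$ survives on the right. Hence
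$$\ell_i(\mathbf v)^2=1+O(\tau)\quad\text{and}\quad g(\ell(\mathbf v))=O(\tau)$$
for all $i$ and all clauses. For small $\tau$, the signs of the $\ell_i(\mathbf v)$ satisfy the formula, a contradiction. ∎

## 4 Threshold Theorem

**Theorem 2.** *Let $r=1$, and consider signals of range $2p^4$.*

*(a) For every $\beta\in(0,\frac12)$ there is $\gamma>0$ such that it is NP-hard to distinguish*
$$\mathrm{opt}_p\le\exp(-p^\beta)\qquad\text{from}\qquad\mathrm{opt}_\infty\ge1-p^{-\gamma}.$$

*(b) For every $\beta\in[\frac12,1)$ and $\gamma>2\beta-1$ it is NP-hard to distinguish*
$$\mathrm{opt}_p\le\exp(-p^\beta)\qquad\text{from}\qquad\mathrm{opt}_\infty\ge\exp(-p^{\gamma}).$$

The error of given rational features at any polynomial order can be computed exactly in polynomial time. So, under the left-hand promise, it is also NP-hard to find features that beat the right-hand bound at such an order. For these signals $\kappa=O(\ln p)$, so Theorem 1 matches both the threshold $1/2$ and the exponent $2\beta-1$.

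The idea is to split one spectral gap into about $N$ gaps of width about $1/N$. Each gap contributes roughly $p/N^2$ to $-\ln\operatorname{err}_p$, and all of them together roughly $p/N$. Opening one gap is an eigenvalue problem, but we make it NP-hard to open many at once. With $\lambda=p/N$, a single gap is worth $\lambda^2/p$, as in Theorem 1.

We need three lemmas. The first two produce the equations $\mathbf M_j$, and the third produces the predictor.

**Lemma 5.** *Fix $s\ge2$ and put $d'=s^2+1$. Given a prime $P>d'L$, one can compute in time $P^{O(1)}$ a list of $P^{s^2}$ tuples $(\mathbf u_1,\dots,\mathbf u_s)$ of vectors in $\mathbb F_P^L$ such that every subspace of codimension at least $d'$ contains all members of at most $O(P^s)$ listed tuples. The constants depend only on $s$.*

*Proof.* Let $\mathbb K$ be the field with $P^s$ elements. Put $k=sd'$ and identify $\mathbb K^{d'}$ with $\mathbb F_P^k$.

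We first construct $\Phi:\mathbb K^s\to\mathbb F_P^k$ such that each subspace $W$ of codimension $d'$ has at most $kd'+1$ preimages. Choose the $P^{d'-1}$ values one at a time, always minimizing
$$\sum_WP^{\,\text{number of values chosen so far in }W}.$$
Initially this sum is at most $P^{kd'}$. A uniformly random value would multiply it by at most $1+P^{1-d'}$ in expectation. The final sum is therefore at most $eP^{kd'}\le P^{kd'+1}$, which gives the claim. As $k$ is constant, the construction takes polynomial time.

Identify $\mathbb F_P^L$ with the polynomials of degree less than $L$. For $\xi\in\mathbb K$ define the $\mathbb F_P$-linear map
$$\pi_\xi(f)=\big(f(\xi),f'(\xi),\dots,f^{(d'-1)}(\xi)\big)\in\mathbb F_P^k .$$
For each $\boldsymbol\xi\in\mathbb K^s$, list the tuple with members $\mathbf u_i=\pi_{\xi_i}^T\Phi(\boldsymbol\xi)$.

Let $V$ have codimension at least $d'$, and choose a $d'$-dimensional subspace $\Lambda\subseteq V^\perp$. It has a basis of monic polynomials with distinct degrees. The leading coefficient of their Wronskian is the Vandermonde determinant of these degrees, which is nonzero modulo $P$. The Wronskian has degree less than $P$, so $\pi_\xi$ is injective on $\Lambda$ for all but at most $P$ exceptional elements $\xi$.

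If the tuple of $\boldsymbol\xi$ lies in $V$, then $\Phi(\boldsymbol\xi)\perp\pi_{\xi_i}\Lambda$ for every $i$. At most $P^s$ vectors $\boldsymbol\xi$ have only exceptional entries. For the others, $\Phi(\boldsymbol\xi)$ lies in one of at most $P^s$ subspaces $(\pi_\xi\Lambda)^\perp$ of codimension $d'$. The total is at most $(kd'+2)P^s$. ∎

**Lemma 6.** *For every $\delta\in(0,1)$, a formula can be transformed in polynomial time into rational matrices $\mathbf M_1,\dots,\mathbf M_N$ of norm at most $1$, with $N\ge L$, such that:*

- *if the formula is satisfiable, some $\mathbf a\ne0$ has $\mathbf M_j\mathbf a=0$ for at least $N^{1-\delta}$ indices $j$;*
- *otherwise, every real unit vector $\mathbf a$ has $\|\mathbf M_j\mathbf a\|^2\ge\exp(-N^\delta)$ for all but at most $N^\delta$ indices $j$.*

*Proof.* Take $s=\lceil4/\delta\rceil$, $d=s^2+2$ and a prime $P\in[L^{d+3},2L^{d+3}]$. Represent the vectors of Lemma 5 by integers in $[0,P)$. For every listed tuple and all integers $c_1,\dots,c_s$ of modulus less than $P^2/2$, consider the linear map
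$$\mathbf a\mapsto\big(\mathbf G\mathbf a,\ \mathbf X_{\mathbf a}\mathbf u_1-c_1\mathbf a^-,\ \dots,\ \mathbf X_{\mathbf a}\mathbf u_s-c_s\mathbf a^-\big).$$
There are $N=P^{s^2+2s}$ such maps, and $N^\delta\ge P^{4s}$. Each has an integer matrix with at most $P$ rows, at most $P$ columns and entries bounded by $P^2$. Dividing by $P^3$ gives the $\mathbf M_j$.

If $\mathbf v$ satisfies the formula, then by (4) its moment vector is annihilated whenever $c_i=\mathbf v^T\mathbf u_i$ for all $i$. This gives $P^{s^2}\ge N^{1-\delta}$ indices.

Suppose that the formula is unsatisfiable and that some $\mathbf M_j$ annihilates $\mathbf a\ne0$. Then $\mathbf G\mathbf a=0$, so $\mathbf X_{\mathbf a}$ has rank at least $d$ by Lemma 4. The real subspace $\{\mathbf u:\mathbf X_{\mathbf a}\mathbf u\in\mathbb R\mathbf a^-\}$ therefore has codimension at least $d-1=d'$. Reduction modulo $P$ cannot increase rank, so its integer points span a subspace of $\mathbb F_P^L$ of codimension at least $d'$. By Lemma 5, at most $O(P^s)P^{2s}\le N^\delta$ of the matrices annihilate $\mathbf a$.

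Now suppose that a unit vector $\mathbf a$ had $\|\mathbf M_j\mathbf a\|^2<\exp(-N^\delta)$ for more than $N^\delta$ indices. The corresponding integer matrices have trivial common kernel, so some of their rows form an invertible matrix $\mathbf Y$. Since $|\det\mathbf Y|\ge1$ and $\|\mathbf Y\|\le P^3$, we would get
$$P^{-6P}\le\|\mathbf Y\mathbf a\|^2\le P^7\exp(-P^{4s}),$$
which is false for large $P$. ∎

**Lemma 7.** *Let $\Theta$ consist of $k\ge1$ of the pairs $\pm\theta_j$, and let $0<w\le1/(4N)$. Let $A$ and $\Delta$ be positive integers with $\Delta\ge20/(kw^2)$ and $\Delta\ge8N(1+\ln N)$. There is a real polynomial $Q$ of degree at most $20A\Delta$ with $Q(0)=1$ such that*

- *$|Q|\le e^{2A}$ on the unit circle;*
- *$|Q|\le2e^{-Ak/\Delta}$ at distance at least $w$ from $\Theta$.*

*Proof.* Put $\Psi(z)=\frac2\Delta\sum_{l=1}^{\Delta-1}(1-\frac l\Delta)z^l$. For $0<|\theta|\le\pi$, summation by parts and the formula for the Fejér kernel give
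$$|\Psi|\le\min\Big(1,\frac{2\pi}{\Delta|\theta|}\Big),\qquad\operatorname{Re}\Psi+\frac1\Delta=\Big(\frac{\sin(\Delta\theta/2)}{\Delta\sin(\theta/2)}\Big)^2\le\frac{\pi^2}{\Delta^2\theta^2}.$$
The polynomial $H(z)=A\sum_{\vartheta\in\Theta}\Psi(e^{-i\vartheta}z)$ is real and vanishes at $0$.

The $2N$ points $\pm\theta_j$ are equally spaced. After removing the one nearest to $\theta$, the $l$-th point on either side is at distance at least $(l-\frac12)\pi/N$. Hence
$$|H|\le A\big(1+8N(1+\ln N)/\Delta\big)\le2A .$$
At distance at least $w$ from $\Theta$, the same count gives
$$\operatorname{Re}H\le A\Big(\frac{\pi^2}{\Delta^2w^2}+\frac{\pi^2N^2}{\Delta^2}-\frac{2k}\Delta\Big)\le-\frac{Ak}\Delta .$$
Take $Q=\sum_{l=0}^{20A}H^l/l!$. Then $|Q|\le e^{2A}$, and
$$|Q-e^H|\le\sum_{l>20A}(e/10)^l\le e^{-20A}\le e^{-Ak/\Delta}.\qquad∎$$

*Proof of Theorem 2.* Fix rationals $\alpha\ge1$ and $0<\delta<1/10$. Form a notched signal from the matrices of Lemma 6, with
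$$w=N^{-1-2\delta},\quad A=\lceil N^\alpha\rceil,\quad\Delta=\lceil20N^{1+5\delta}\rceil,\quad p=20A\Delta,\quad\eta=e^{-6A}.$$
These parameters meet Definition 1 for large $L$, and $p$ has order $N^{1+\alpha+5\delta}$.

If the formula is satisfiable, some unit vector $\mathbf a$ is annihilated by $k\ge N^{1-\delta}$ of the matrices. Lemma 7 applies to the corresponding pairs $\pm\theta_j$. By parts 1 and 2 of Lemma 3, the filter $Q\mathbf a$ shows that
$$\mathrm{opt}_p\le2\big(8e^{-2Ak/\Delta}+4\eta e^{4A}\big)\le\exp\big(-\Omega(N^{\alpha-6\delta})\big).\tag{6}$$

If the formula is unsatisfiable, apply (3) to any feature. At most $N^\delta$ of the logarithms exceed $N^\delta$, and none exceeds $6A$. So
$$-\ln\mathrm{opt}_\infty\le3\eta+\frac{4w}\pi\big(6AN^\delta+N^{1+\delta}\big)=O(N^{\alpha-1-\delta}).\tag{7}$$

For (a), take $\alpha=1$ and $\delta$ so small that $(1-6\delta)/(2+5\delta)>\beta$. Then (6) and (7) give the claim with $\gamma=\delta/3$.

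For (b), choose $\alpha$ with $\alpha/(\alpha+1)>\beta$ and $(\alpha-1)/(\alpha+1)<\gamma$, which is possible because $\gamma>2\beta-1$. Then choose $\delta$ so small that $(\alpha-6\delta)/(1+\alpha+5\delta)>\beta$, and apply (6) and (7) again. ∎

## 5 Hardness Theorem for Systems

In PFA each feature may be predicted from the past of the others. A system of features can therefore be highly predictable although none of its members has a spectral gap. This removes the threshold.

**Theorem 3.** *For every fixed $r\ge2$ and $\beta\in(0,1)$ there is $\gamma>0$ such that, for signals of range $2p^4$, it is NP-hard to distinguish*
$$\mathrm{opt}_p\le\exp(-p^\beta)\qquad\text{from}\qquad\mathrm{opt}_\infty\ge1-p^{-\gamma}.$$

In this section implied constants depend only on $r$. We use moment vectors with $d=r$. An extraction vector now has the form $\mathbf h=(\mathbf a,\mathbf b_2,\dots,\mathbf b_r)$, where each $\mathbf b_i$ is indexed like $\mathbf a^-$. For $j=1,\dots,r$ define
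$$\mathbf Z_j(\mathbf u)\,\mathbf h=\Big(\mathbf G\mathbf a,\ \big(\mathbf b_i-\mathbf X_{\mathbf a}\mathbf u-\delta_{ij}\mathbf a^-\big)_{i=2,\dots,r}\Big).$$
The entries of $\mathbf Z_j(\mathbf u)$ are affine in $\mathbf u$. Let the integer $B=L^{O(1)}$ bound $\|\mathbf Z_j(\mathbf u)\|$ for all complex $\mathbf u$ with $\|\mathbf u\|_\infty\le1$.

**Lemma 8.** *Let the formula be unsatisfiable, and let the columns of $\mathbf O$ be an orthonormal basis of an $r$-dimensional real subspace $U$. For each $j$, some $r\times r$ minor of $\mathbf Z_j(\mathbf u)\mathbf O$, as a polynomial in $\mathbf u$, has a coefficient of modulus at least $L^{-O(1)}$.*

*Proof.* Let $\mathbf u$ be uniform in $[0,1]^L$. We claim that for every real unit vector $\mathbf h$ and every $\rho>0$,
$$\Pr\big[\|\mathbf Z_j(\mathbf u)\mathbf h\|\le\rho\big]\le L^{O(1)}\rho^r.\tag{8}$$
The claim is immediate whenever the norm is at least $L^{-O(1)}$ for all $\mathbf u$. This happens if $\|\mathbf a\|\le1/(4B)$, since the $\mathbf b_i$ then force a norm of at least $1/2$. Otherwise $\|\mathbf a\|_\infty\ge L^{-O(1)}$. By Lemma 4, either $\|\mathbf G\mathbf a\|\ge L^{-O(1)}$, and the claim is again immediate, or $\mathbf X_{\mathbf a}$ has an $r\times r$ submatrix whose determinant has modulus at least $L^{-O(1)}$.

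In the last case, fix the coordinates of $\mathbf u$ outside the columns of this submatrix. The event in (8) confines the image of the other $r$ coordinates under the submatrix to a cube of side $2\rho$. Comparing volumes proves (8).

For $\rho\le1$, the unit sphere of $U$ has a $\rho/(2B)$-net of $O((B/\rho)^{r-1})$ points. The probability that the event in (8) occurs for some net point is at most $L^{O(1)}\rho$. This is less than $1$ for a suitable $\rho=L^{-O(1)}$. So for some $\mathbf u$, all singular values of $\mathbf Z_j(\mathbf u)\mathbf O$ are at least $\rho/2$.

By the Cauchy–Binet formula, the squares of the $r\times r$ minors at this $\mathbf u$ sum to at least $(\rho/2)^{2r}$. There are $L^{O(1)}$ minors, each with $L^{O(1)}$ monomials, and the lemma follows. ∎

*Proof of Theorem 3.* Put $R=rL^r+1$ and $e_l=\sum_{k=0}^rl^kR^k$ for $l=1,\dots,L$. For a sum of at most $r$ of the $e_l$, the digits in base $R$ are the power sums of the indices, and these determine the indices as a multiset. The substitution $u_l=z^{e_l}$ therefore sends distinct monomials of degree at most $r$ to distinct powers of $z$.

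Let $\Delta=re_L$, so that $L\le\Delta\le L^{O(1)}$, and fix an integer $b\ge5/(1-\beta)$. Form a notched signal with
$$N=r,\quad\mathbf M_j(z)=\mathbf Z_j(z^{e_1},\dots,z^{e_L})/B,\quad w=\Delta^{-2},\quad p=\Delta^b,\quad\eta=e^{-p}.$$

Suppose that $\mathbf v$ satisfies the formula, and let $\mathbf a$ be its moment vector. Let $\mathbf h_1=(\mathbf a,0,\dots,0)$. For $i\ge2$, let $\mathbf h_i$ have $\mathbf a^-$ in block $i$ and zeros elsewhere. These vectors are orthogonal and have norm at least $1$. Let $U$ be their span. By (4),
$$\mathbf q_j(z)=\mathbf h_1+\sum_{i=2}^r\Big(\delta_{ij}+\sum_{l=1}^Lv_lz^{e_l}\Big)\mathbf h_i$$
satisfies $\mathbf M_j\mathbf q_j\equiv0$. Moreover $\mathbf q_1(0)=\mathbf h_1$, and $\mathbf q_j(0)=\mathbf h_1+\mathbf h_j$ for $j\ge2$.

Multiply $\mathbf q_j$ by the filter of Lemma 1 with $m=\lfloor p/4\rfloor$, $\sigma=w/\pi$ and $\vartheta=\theta_j$. The product has degree at most $p$, and Lemma 3 gives
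$$E_p(\mathbf q_j(0))\le L^{O(1)}\big(e^{-2m\sigma^2}+\eta e^{4m\sigma}\big)\le L^{O(1)}e^{-\Omega(pw^2)}.$$
A vector of $U$ with unit variance has norm at most $\sqrt2$, so it is a combination of the $\mathbf q_j(0)$ with coefficients $O(1)$. Since $\sqrt{E_p}$ is a seminorm and $pw^2\ge\Delta p^\beta$, we obtain $\operatorname{err}_p(U)\le\exp(-p^\beta)$.

Now suppose that the formula is unsatisfiable. Fix any $U$ and $j$. By Lemma 8, some $r\times r$ minor $D(z)$ of $\mathbf M_j(z)\mathbf O$ has a coefficient of modulus at least $L^{-O(1)}$, and its degree is at most $\Delta$. On the circle all singular values of $\mathbf M_j\mathbf O$ are at most $1$ and their product is at least $|D|$. Hence $\mu_j\ge|D|$.

Write $D(z)=D_0\prod_\zeta(z-\zeta)$. Every coefficient of $D$ has modulus at most $|D_0|\prod_\zeta2\max(1,|\zeta|)$. Also, with $\arg0=0$,
$$|e^{i\theta}-\zeta|\ge\max(1,|\zeta|)\operatorname{dist}(\theta,\arg\zeta)/\pi .$$
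Together these give
$$\ln\frac1{\mu_j(\theta)}\le O(\ln L)+\sum_\zeta\ln\frac{2\pi}{\operatorname{dist}(\theta,\arg\zeta)}.$$
We have $0\le\chi_j\le1$ and $\langle\chi_j\rangle=O(w)$. Splitting the integral at distance $w$ from $\arg\zeta$ shows that each root contributes $O(w\ln(1/w))$ to (3). Therefore
$$-\ln\operatorname{err}_\infty(U)\le3\eta+O\big(\Delta w\ln(1/w)\big)\le\Delta^{-1/2}$$
for large $L$. This proves the theorem with $\gamma=1/(2b)$. ∎

## 6 Future Work

For one feature and polynomial range, we have located the critical value of $-\ln\mathrm{opt}_p$ at $p^{1/2+o(1)}$. It remains to determine the lower-order factor, and to decide whether the factor $\kappa^2$ in Theorem 1 is needed. Theorem 1 says nothing about signals of infinite range, such as sums of undamped sinusoids.

We have not optimized $\gamma$ in Theorems 2(a) and 3. For systems, errors below $e^{-p}$ are not covered. Finally, our hard signals have very deep and finely arranged notches. It would be useful to identify assumptions on natural signals that exclude this structure and allow stronger guarantees.

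## A Appendix

### A.1 Notation overview

| Symbol | Meaning |
|---|---|
| $n$, $r$, $p$ | input dimension, number of features, prediction order |
| $T$, $\kappa$ | range of the signal, and $1+\ln(T/p)$ |
| $\mathbf C_k$, $\mathbf S$ | autocovariances and spectral density |
| $\langle\cdot\rangle$ | mean over the unit circle |
| $\operatorname{err}_p$, $\mathrm{opt}_p$ | error per feature, and its optimum |
| $N$, $w$, $\eta$ | number of notches, their inner half-width, and the noise floor |
| $L$ | number of variables of the formula |
| $\mathbf G$, $\mathbf X_{\mathbf a}$, $\mathbf a^-$ | clause constraints, moment matrix, truncated moment vector |

### A.2 Finite training signals

In [1], averages are taken over a finite training phase. A mean-free sequence of length $T+1$, extended by zeros on both sides, has empirical autocovariances of range $T$. With this boundary convention, Theorem 1 applies to every training signal with nonsingular covariance.

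Conversely, the hard instances can be presented as training signals, for any polynomial bound $p'\ge p$ on the memory. Each of $\chi_0,\dots,\chi_N$ is an even trigonometric polynomial bounded below by $2^{-p^{O(1)}}$. So $\chi_j=|h_j|^2$ for a real polynomial $h_j$, which root finding approximates to polynomially many bits in polynomial time. Then $\mathbf S_0+2\eta\mathbf I=\sum\mathbf f^*\mathbf f$, where $\mathbf f$ runs over the rows of $h_0\mathbf I$, of $\sqrt{2\eta}\,\mathbf I$ and of all $h_j\mathbf M_j$.

Round the coefficients of these rows so finely that the sum changes by at most $\eta$ in norm. Concatenate their coefficient sequences and the negatives of these sequences, with $p'$ zeros before and after each one. The resulting rational sequence has polynomial length and mean zero. Up to a common factor, its empirical autocovariances through lag $p'$ are those of a notched signal. Theorems 2 and 3 therefore hold for the empirical PFA objective, with $\mathrm{opt}_{p'}$ in place of $\mathrm{opt}_\infty$.
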